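# Too Fast to Be Clean? AI Races and the Speed of Renewable Investment

Claude

*Autonomous unpublished manuscript*

**Abstract.** A common prescription for decarbonizing artificial intelligence (AI) is to build renewable capacity quickly. We show that it can fail when developers race. In our game, two or more identical developers move in turn, compete in prices, and buy clean power at cost along an announced, continuous capacity path. A developer needs one development cycle between models and cannot recover its training cost within a cycle. We solve the game for a class of scaling laws that includes market-led and resource-led scaling, and we obtain a sharp speed limit. Consider the laws under which a one-period monopolist would train no new model on fossil power. A capacity path keeps the race fossil-free under all of them if and only if capacity grows by at most the factor $c_f/(c_f-c_r)$ per cycle, where $c_f$ and $c_r$ are the fossil and renewable prices. We also derive a lower bound on the fossil energy needed to reach a capability by a deadline. For the same laws, the bound is exact for targets below the efficient scale that leave room for at least two model generations. As a result, severe climate damages can create an adaptation trap where the one-period model has none. A carbon price reduces the bound without removing it. With enough capacity, a descending access charge delivers the efficient model without fossil power, at any construction speed.

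## 1. Introduction

Plans for clean AI usually specify an amount of renewable capacity and a date by which it should be ready. Gui and Dai (2026) analyze the amount. In their model, a policymaker installs capacity and a single developer then chooses capability. Under *market-led* scaling, value grows at least as fast as energy use, and partial investment can unlock a frontier model that runs partly on fossil power. Climate damages make that model more valuable, which produces an *adaptation trap*. Under *resource-led* scaling, the same damages can open an *adaptation pathway* to zero emissions. They conclude that renewable capacity must keep pace with compute, and their numerical results suggest that competition can help.

Whether capacity can keep pace is a question about time, which a one-period model leaves open. One might expect faster construction to be safer, because it shortens the wait for clean power. But a developer with rivals may be unable to wait. Capacity that arrives next year will be available to those rivals, and the model trained today must be good enough to survive their entry.

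This paper adds three features to the Gui–Dai model. Capacity arrives gradually. Several long-lived developers can train successive models and compete in prices. Finally, a developer that has just trained a model needs a development cycle before it can train another. We assume throughout that developers are identical and move in turn, that no new model is profitable at the initial capacity, and that training costs cannot be recovered within one cycle.

We obtain three main results. First, we solve the race for any number of developers above one (Theorem 1). One developer trains every model, and each model's energy bill equals the value it adds. Any value in excess of the cost of clean power is therefore spent on the fossil premium.

Second, a clean transition has a speed limit (Theorem 2). If capacity grows by at most the factor $c_f/(c_f-c_r)$ per cycle, every model is the one that a one-period developer would choose at the current capacity. If capacity ever grows faster, there are power laws in both regimes for which the one-period choice is clean and the race burns fuel. The limit depends only on the two energy prices.

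Third, we quantify the fossil cost of a deadline (Theorem 3). The bound holds for every capacity path, and we give conditions under which it is attained. Under those conditions, a policymaker facing severe climate damages accepts positive emissions even when scaling is resource-led.

Section 2 reviews related work, and Section 3 presents the model. Section 4 solves the race. Section 5 studies capacity policy, including an access charge that removes the problem. Section 6 gives magnitudes, Section 7 treats growing demand and intermittency, and Section 8 concludes. All proofs are in the Electronic Companion.

## 2. Literature

### 2.1 Clean Capacity and the Carbon Footprint of AI

The value function, energy costs and damage function used here come from Gui and Dai (2026). Their competition extension is static and has heterogeneous customers, so our results concern a different form of rivalry. Golden et al. (2026) study renewable certificates and data-center demand, Ye et al. (2026) add AI to an integrated assessment model, and Schmidt (2026) studies carbon taxation with market power in AI. Models of AI races, such as Gan (2026), have mainly addressed safety. To our knowledge, this work does not characterize how the speed of renewable construction affects emissions in a race.

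### 2.2 Preemption and Entry Deterrence

Several of the forces in our equilibrium are known. Racing dissipates rents (Barzel 1968; Fudenberg and Tirole 1985), and an incumbent preempts to preserve its lead (Gilbert and Newbery 1982). The closest game is that of Riordan and Salant (1994), in which Bertrand duopolists repeatedly adopt an improving technology, one firm makes all adoptions, and rents are dissipated. Iskhakov et al. (2018) show that simultaneous moves allow many other equilibria, so the order of moves matters. Deterrence during a period of commitment appears in Eaton and Lipsey (1980) and Maskin and Tirole (1988). Our backward construction of deterrence thresholds is in the spirit of Harris and Vickers (1985).

We let firms choose the size of each upgrade, impose a delay between upgrades, and allow any number of rivals. The choice of size and the delay together produce the speed limit and the deadline formula.

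### 2.3 Climate Policies That Backfire

Anticipated climate policy can raise emissions through resource extraction (Sinn 2008) or saving (Smulders et al. 2012). Clean subsidies can raise them when clean energy increases the marginal product of dirty energy (Casey et al. 2023). Here the two sources are perfect substitutes, fuel is not scarce, and the effect arises even when capacity is harmless in the static model.

## 3. Model

### 3.1 Capability, Energy Demand, and Emissions

We measure a model by its *size* $q\in[0,k]$, the energy needed to train it. Its capability $x(q)\in[0,1]$ and market value $v(q)$ are continuous and strictly increasing, with $v(0)=0$. We call $v$ the *scaling law*. Gui and Dai take $x(q)=(q/k)^{1/(1+\alpha)}$ and $v(q)=\theta(q/k)^\rho$, where $\rho=\lambda/(1+\alpha)$. Scaling is market-led if $\rho\ge1$ and resource-led if $\rho<1$.

Renewable energy costs $c_r>0$ per unit, up to the capacity $y$. Fossil energy costs $c_f>c_r$. With $\Delta=c_f-c_r$, define
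$$
C(q,y)=c_rq+\Delta(q-y)^+,\qquad \Pi(q,y)=v(q)-C(q,y),\qquad \Pi^*(y)=\max_q\Pi(q,y).
$$
A maximizer is a *static best response*. Let $S(q)=v(q)-c_rq$ be the surplus at clean prices.

**Assumption 1.** $S$ has a unique maximizer $\hat q$, and $S(\hat q)>0$. If $S(q)>0$ and $q<q'\le\hat q$, then $S(q)<S(q')$.

We call $\hat q$ the *efficient model*. Every power law under which some model is profitable at clean prices satisfies Assumption 1.

An existing model of size $q_0\in(0,k)$ and value $w_0=v(q_0)$ is freely available. The scaling law is *coupled* if $v(q)-c_fq$ is strictly decreasing on $[q_0,k]$. Under a coupled law, no static best response larger than $q_0$ uses fossil energy. Examples are market-led laws with $v'(k)<c_f$ and resource-led laws with $v'(q_0)\le c_f$.

### 3.2 The Race

A *build-out* is a publicly known, continuous, nondecreasing path $y:[0,T]\to[0,k]$ with $y(0)=y_0$. Write
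$$
K(q,t)=C(q,y(t)),\qquad \pi(q,t)=v(q)-K(q,t),\qquad \pi^*(t)=\max_q\pi(q,t).
$$
For $t>T$, set $y(t)=y(T)$ and $\pi^*(t)=\pi^*(T)$.

There are $n\ge2$ developers. A training run of size $q$ at date $t$ costs $K(q,t)$ and does not tie up capacity afterward. The developer is then busy for a *development cycle* of length $L>0$. It is free to train again from date $t+L$.

Decision dates are the multiples of $h=L/\ell$ in $[0,T]$, for an integer $\ell\ge2$. Sizes lie on a finite grid in $(q_0,k]$ that contains $k$ and whose mesh vanishes as $\ell\to\infty$. At each date, the free developers are asked in turn whether to train. The current leader, if free, is asked first, and the others follow in any fixed order. The first to accept trains a model strictly larger than all existing ones, and nobody else trains at that date. All actions are observed.

Developers discount at rate $r>0$ and compete in prices for identical customers. The leader earns the flow $r(v(q)-w)$, where $q$ is its best model and $w$ is the best value available from any other source. The others earn nothing. Flows continue after $T$, so a permanent lead is worth $v(q)-w$.

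**Assumption 2.** No new model is profitable at the initial capacity: $\pi^*(0)<w_0$.

**Assumption 3.** A model cannot earn a profit within one cycle: $(1-e^{-rL})(v(q)-w_0)\le K(q,t)$ for all $q\ge q_0$ and all $t$.

Assumption 2 holds, for example, if $q_0$ is a static best response to $y_0$. Assumption 3 holds when $rL$ is small. We maintain Assumptions 1–3 unless stated otherwise.

An *equilibrium* is a pure subgame-perfect equilibrium in which a developer trains only if it strictly prefers training to passing. One exists by backward induction. An *outcome* is a limit of equilibrium plays along some sequence $\ell\to\infty$. It consists of dates $t_1<\dots<t_J$ and sizes $q_1,\dots,q_J$. Outcomes exist by compactness, because the number of runs is bounded. We write $w_j=v(q_j)$ and $t_{J+1}=T$. Fossil use is
$$
F=\sum_{j=1}^J F_j,\qquad F_j=(q_j-y(t_j))^+ .
$$
An outcome is *fossil-free* if $F=0$.

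### 3.3 The Policy Objective

The policymaker chooses a build-out on $[0,T]$. Welfare is
$$
W=B-\xi\,\big(1-b\,x(q_J)\big)\,(d_0+e_fF).
$$
Here $d_0\ge0$ is the baseline carbon stock, $e_f>0$ is the emissions factor, $\xi>0$ is the damage weight, and $b\in(0,1)$ measures AI-enabled adaptation. The term $B$ is economic surplus net of investment cost. It may be any real-valued function of the build-out and the outcome that is bounded above and does not depend on $d_0$. If a build-out has several outcomes, any selection may be used.

## 4. Developer Capability Choice

A monopolist can wait. If discounting during construction is ignored, it does best by training at most once, at the final capacity. This is the one-period model. In a race, each model must also withstand entry during its developer's next cycle. Call size $q$ *secure at date $t$* if
$$
v(q)\ge\pi^*(t+L).
$$
For one cycle, no rival can profitably overtake a secure model.

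**Theorem 1 (The race).** *For any $n\ge2$, every outcome has the following properties.*

1. *One developer trains all models, and $t_{j+1}-t_j\ge L$ for $j<J$.*
2. *Every run breaks even on the value it adds: $\pi(q_j,t_j)=w_{j-1}$.*
3. *No larger model would do better: $\pi(q,t_j)\le w_{j-1}$ for $q\ge q_j$.*
4. *No profitable secure model is passed up: if $j\le J+1$, $t\le t_j$, and $q$ is secure at $t$, then $\pi(q,t)\le w_{j-1}$.*

*Consequently, $J\le\lceil T/L\rceil$ and $w_J\ge\pi^*(T)$. The theorem does not require Assumption 1. It holds for any continuous cost $K\ge0$ that is nonincreasing in $t$, is positive for $q\ge q_0$, and satisfies Assumptions 2 and 3.*

The proof solves every sufficiently fine discrete game exactly. It constructs a deterrence threshold for each date, and these thresholds do not depend on $n$. The first run occurs when the threshold first exceeds $w_0$. Its developer then follows the most profitable schedule that keeps its model at or above all later thresholds.

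Property 2 can be rewritten as
$$
\Delta F_j=(w_j-w_{j-1})-c_rq_j. \tag{1}
$$
The right side is what the run would earn if all its energy were clean. If that amount is positive, rivalry moves the run earlier, to a date at which the fossil premium absorbs it.

## 5. Renewable Capacity in Equilibrium

### 5.1 The Speed Limit

**Theorem 2 (The speed limit).** *Let $G^*=c_f/(c_f-c_r)$.*

1. *Suppose $y(t+L)\le G^*y(t)$ for all $t$. Then every run in every outcome is a static best response to the capacity at its date. If the scaling law is coupled, every outcome is fossil-free.*
2. *Suppose $y(t+L)>G^*y(t)$ for some $t$, and $(1-e^{-rL})c_f\le c_r$. Then there are an initial model and a coupled power law, satisfying Assumptions 1–3, for which every outcome uses fossil energy. The law can be chosen market-led or resource-led.*

The condition on $r$ in part 2 makes Assumption 3 hold for all coupled laws. Under it, a build-out is fossil-free for all coupled laws and admissible initial models *if and only if* it respects the limit.

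The constant has a simple explanation. A leader that fills capacity $y$ sinks $c_ry$, and that sunk cost is its protection against entry. Each further unit of capacity is worth at most $\Delta$ to a rival. The protection therefore lasts through the cycle if capacity rises by at most $c_ry/\Delta$. If capacity rises faster, the leader may need a model larger than today's clean supply can support. Cheaper renewable energy weakens this protection: $G^*$ falls to one as $c_r$ falls to zero.

When the scaling law and the initial model are known, the condition can be refined. Let $y$ be strictly increasing, and define a *ladder* starting from $a_0=q_0$. As long as $v(a_{j-1})<\pi^*(T)$, let $\tau_j$ be the date at which $\pi^*(\tau_j)=v(a_{j-1})$, and let $a_j$ be the static best response at $\tau_j$. Let $N$ be the number of rungs.

**Proposition 1.** *Suppose $y$ is strictly increasing and the static best response is unique at each rung.*

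1. *If $\pi^*(\tau_j+L)<v(a_j)$ at every rung, then every outcome begins with the runs $(\tau_1,a_1),\dots,(\tau_N,a_N)$. There is no further run unless $v(a_N)=\pi^*(T)$.*
2. *If some rung has $\pi^*(\tau_j+L)>v(a_j)$ or $a_j>y(\tau_j)$, then every outcome uses fossil energy.*

Apart from ties, the race is thus fossil-free exactly when each rung is clean in the one-period model and consecutive rungs are more than one cycle apart. The first requirement is the one that Gui and Dai analyze. The second has no counterpart in their model.

### 5.2 Deadlines and the Adaptation Trap

For $0\le w\le v(\hat q)$, let
$$
H(w)=\big(w-c_r\,v^{-1}(w)\big)^+ ,
$$
and let $H^j$ be its $j$th iterate. By (1), a run of value $w$ is fossil-free exactly when its predecessor has value $H(w)$. For $q\le\hat q$ with $S(q)\ge w_0$, define
$$
m(q)=\max\big\{j\le\lceil T/L\rceil:\ H^j(v(q))\ge w_0\big\},\qquad
F^*(q)=\frac{H^{m(q)}(v(q))-w_0}{\Delta}.
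$$
The number $m(q)$ bounds how many generations fit between $q_0$ and $q$ before the deadline.

**Theorem 3 (The fossil cost of a deadline).**

1. *Under any build-out, an outcome with $J\ge1$ has $q_J\le\hat q$ and $F\ge F^*(q_J)$. Moreover, every outcome satisfies*
$$
F\ \ge\ \frac{H^{\lceil T/L\rceil}\big(\Pi^*(y(T))\big)-w_0}{\Delta}. \tag{2}
$$
2. *Suppose the law is coupled, $q<\hat q$, and $m(q)\ge2$. Then there is a build-out under which every outcome has $q_J=q$ and $F=F^*(q)$.*

The floor in (2) weakly rises with the capacity target and weakly falls with the time allowed. In the setting of part 2, $F^*(q)$ is the exact minimum over all build-outs. A staircase attains it: capacity is added in short bursts separated by pauses of one cycle, and only the first run burns fuel.

**Corollary 1.** *Suppose $H^j(v(\hat q))\ne w_0$ for all $j\ge1$, which excludes at most countably many initial models.*

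1. *No build-out of any length has a fossil-free outcome in which the efficient model is trained.*
2. *Suppose also that the law is coupled, $T>L$, and $H^2(v(\hat q))>w_0$. For each $d_0$, choose a build-out whose welfare is within a fixed constant of the supremum. As $d_0\to\infty$,*
$$
q_J\to\hat q\qquad\text{and}\qquad \liminf F\ \ge\ F^*(\hat q)>0 .
$$

Under market-led power laws, $\hat q=k$. Part 1 then rules out the "power couple" of frontier capability and zero emissions, however much capacity is eventually built.

Part 2 is an adaptation trap. Suppose, as in Gui and Dai, that $B$ is a multiple of developer profit less the cost of new capacity. Profit is zero by Theorem 1, so at $d_0=0$ it is optimal to build nothing and emit nothing. At high $d_0$, the policymaker wants capability for adaptation and accepts positive emissions to obtain it. This happens under coupled laws in both regimes, although a one-period developer facing those laws would train no new model on fossil power.

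### 5.3 Policy Design Implications

A carbon price of $\chi$ per unit of fossil energy changes neither $H$ nor $m(q)$. It multiplies the bounds in Theorem 3 by $\Delta/(\Delta+\chi)$. No finite constant price removes a positive floor.

Equation (1) suggests a different instrument: collect the rent before developers spend it on fuel. This follows the classical idea of competition for a franchise (Demsetz 1968).

Suppose capacity reaches its final level $\bar y$ at a date $T'<T$. A developer may always use the original capacity $y_0$. To use the new capacity for a run, it must pay a lump-sum *access charge* $\phi(t)$. Set $\phi(t)=\Delta(y(t)-y_0)$ for $t\le T'$, and then lower $\phi$ continuously to zero at $T$.

**Proposition 2.** *Suppose $\Pi^*(\bar y)>w_0$. Under the descending access charge, every outcome has exactly one run. It occurs after $T'$, is a static best response to $\bar y$, and pays the charge $\Pi^*(\bar y)-w_0$. If $\bar y\ge\hat q$, the efficient model is trained without fossil energy.*

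This holds at any construction speed and does not require a coupled law. The charge uses no information about $v$. During construction, it prices the block of new clean energy at the fossil rate. Afterward, it acts as a descending auction whose revenue can help finance the capacity.

## 6. Calibration and Counterfactuals

We illustrate with the parameters in Table 1 of Gui and Dai (2026). The speed limit $G^*$ is 2.32 in their Instance A, 1.47 in Instance B, and 1.80 in Instance C.

Table 1 evaluates (2) for build-outs that end at $\hat q$. At that capacity, the one-period model predicts zero fossil use. In Instance B we take $y_0=0$ and $q_0=1$ TWh. In Instance C we take $y_0=q_0\approx1.4$ TWh, the size that a developer with no renewables would choose. Assumptions 1–3 hold in both cases if $rL\le0.4$.

**Table 1. Lower bound on fossil use (TWh, rounded) by length of the build-out**

| Instance | Target capacity (TWh) | 1 cycle | 2 cycles | 3 cycles | 4 cycles |
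|---|---|---|---|---|---|
| B (market-led) | 275 | 111 | 55 | 23 | 6 |
| C (resource-led) | 83 | 4.5 | 1.1 | 0 | 0 |

In Instance C, completing the build-out in one cycle causes at least three times the fossil use of a developer with no renewables. Fossil-free outcomes stop at a model of about 18 TWh, compared with the efficient 83 TWh.

These numbers are illustrations. The energy scale in the calibration reflects all data-center workloads, and non-energy costs are omitted. A hardware cost per unit of compute would add to both $c_r$ and $c_f$ and would raise the speed limit.

## 7. Extensions

### 7.1 Keeping Pace with Growing Demand

So far, only capacity changes over time. Now let algorithms improve, so that a model of size $q$ needs energy $e^{-\gamma t}q$ at date $t$, with $\gamma\ge0$. Then $K(q,t)=C(e^{-\gamma t}q,y(t))$, and fossil use is measured in energy.

Let $v(q)$ be proportional to $q^\rho$ with $0<\rho\le1$. Let $y(t)=y_0e^{gt}$, where $y_0,g>0$ and $(1-\rho)g=\rho\gamma$, and assume $k\ge e^{\gamma T}y(T)$. The marginal value of energy at full capacity,
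$$
p=\rho\,v(e^{\gamma t}y(t))/y(t),
$$
is then constant. Suppose $c_r<p<c_f$. Capacity now keeps pace with demand exactly: at every date, the static best response uses all of it and no fossil energy. Let $G=e^{gL}$ and $\bar G=p/(p-\rho c_r)$.

**Proposition 3.** *Suppose Assumptions 2 and 3 hold for this cost $K$. Assumption 1 is not needed.*

1. *If $G\le\bar G$, every outcome is fossil-free.*
2. *If $G>\bar G$, every outcome has $F\ge c\,y(T)-w_0/c_f$, where $c>0$ depends only on $p,\rho,c_r,c_f$ and $G$.*

For any given $T$, Assumption 3 holds when $r$ is small enough. Above the threshold, the floor on fossil use grows linearly with clean capacity. If $\rho<1$ and $G\ge1/(1-\rho)$, part 2 applies to every $p\in(c_r,c_f)$. Keeping pace with one-period demand is therefore not sufficient for decarbonization.

### 7.2 Intermittency

Replace $(q-y)^+$ by any continuous expected fossil requirement $\Phi(q,y)\in[0,q]$ that is nondecreasing in $q$ and nonincreasing in $y$. An example is $\mathbb E(q-Ay)^+$ for a random availability $A\in[0,1]$. Theorem 1 applies, and (1) holds with $F_j=\Phi(q_j,y(t_j))$. The proofs of Theorem 3(1) and Corollary 1(1) are unchanged. The lower bound $F^*$ thus holds for every weather distribution.

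## 8. Conclusion

In a race, future clean capacity helps future rivals, so it changes the model that the leader must train today. This gives a clean transition a speed limit and gives a deadline a computable fossil cost. Both arise because scarce clean power is supplied at cost while developers compete for the resulting rent. A descending access charge collects that rent and allows construction at any speed.

The analysis assumes identical developers and customers, sequential moves, complete information, and a build-out that does not react to play. It counts training energy only. Uncertain progress, differentiated products and inference demand may change the size of the effect and remain open.

---

# Electronic Companion

## EC.1 Solving the Race

Until we pass to the limit, number the decision dates $0,1,2,\dots$, so that a cycle lasts $\ell$ dates. Let
$$
\delta=e^{-rh},\qquad \kappa=\delta^{-1}\max_{q,t}\,[K(q,t)-K(q,t+1)].
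$$
By uniform continuity, $\kappa\to0$ as $\ell\to\infty$. Take $\ell$ so large that $\kappa<w_0-\pi^*(0)$ and $\kappa<K(q,t)$ for all $q\ge q_0$ and all $t$.

A *plan from $t$* consists of dates $t=s_1<s_2<\cdots$, at least $\ell$ apart, and grid sizes $\sigma_1<\sigma_2<\cdots$. Its *worth* is
$$
P=\pi(\sigma_1,t)+\sum_{i\ge2}\delta^{s_i-t}\,[\pi(\sigma_i,s_i)-v(\sigma_{i-1})].
$$
Suppose the best existing value is $w<v(\sigma_1)$, and a developer carries out the plan without being overtaken. Its continuation payoff is $P-w$ plus the margin it already had. That margin is zero unless it is the leader.

Define thresholds $U_t$ backward from the last date. A plan from $t$ is *deterrent* if, at every date $u>t$ at which it has no run, its latest model has value at least $U_u$. Let $U_t$ be the largest worth of a deterrent plan from $t$. A plan attaining it is *optimal*.

**Lemma EC.1.** *For every date $t$, the threshold $U_t$ is well defined, and the following hold.*

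*(a) If a grid size $q$ has $v(q)\ge U_u$ for all dates $u$ with $t<u<t+\ell$, then $U_t\ge\pi(q,t)$.*

*(b) A deterrent plan from $t$ with first size $q$ has worth at most $\pi(q,t)+\kappa$. In particular, an optimal plan has $v(q)>U_t$.*

*(c) $U_{t+1}\le U_t+\kappa$, unless $t$ is the last date.*

*Proof.* Assume the claims at all later dates. By (b) at those dates, a single run of size $k$ is deterrent, so $U_t$ is well defined.

(a) Train $q$ at $t$. If $v(q)\ge U_u$ for all $u>t$, this plan is deterrent. Otherwise, let $s\ge t+\ell$ be the first later date with $U_s>v(q)$. Continue with an optimal plan from $s$, whose first size exceeds $q$ by (b). The combined plan is deterrent, and its worth is $\pi(q,t)+\delta^{s-t}(U_s-v(q))\ge\pi(q,t)$.

(b) The bound is clear if there is only one run. Otherwise, let $s$ be the second date. The plan from $s$ onward is deterrent, so its worth is at most $U_s$. Date $s-1>t$ has no run, so $v(q)\ge U_{s-1}\ge U_s-\kappa$ by (c). The total worth is therefore at most $\pi(q,t)+\kappa$. This is less than $v(q)$ by the choice of $\ell$.

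(c) Take an optimal plan from $t+1$ with first size $q$, and let $R=U_{t+1}-\pi(q,t+1)$. By (b), $R\le\kappa$ and $v(q)>U_{t+1}$. Moving the first run to date $t$ therefore gives a deterrent plan, with worth $\pi(q,t)+\delta R$. Hence
$$
U_{t+1}-U_t\le K(q,t)-K(q,t+1)+(1-\delta)R\le\delta\kappa+(1-\delta)\kappa=\kappa .\qquad\square
$$

**Lemma EC.2.** *In any equilibrium, the following hold at every date $t$ and after every history.*

*(A) Suppose developer $i$ leads at the end of date $t$. Suppose that, until overtaken, it follows a feasible schedule under which its value is at least $U_u$ at every date $u>t$ at which it does not train. If the others follow their equilibrium strategies, none of them trains after $t$.*

*(B) Suppose the equilibrium prescribes no run at $t$, and some developer who is free at $t$ has continuation payoff zero. Then the best existing value is at least $U_t$.*

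*(C) If the equilibrium prescribes that developer $j$ trains at a decision node of date $t$, then only $j$ trains on the equilibrium continuation.*

*Proof.* A developer can always guarantee a nonnegative payoff by never training. A developer that trains in equilibrium therefore has a strictly positive continuation payoff. Assume all three claims at dates after $t$.

(A) Suppose a rival $j$ is the first to train, at date $u>t$, when the best value is $w$. A free leader is asked first, so $i$'s schedule has no run at $u$. Thus $w\ge U_u$. By (C) at $u$, only $j$ trains on the equilibrium continuation. It follows a plan from $u$ with worth $P>w$.

We show that this plan is deterrent. Let $u'>u$ be a date at which $j$ does not train. If $i$ is free at $u'$, its continuation payoff is zero, so (B) at $u'$ shows that $j$'s value is at least $U_{u'}$. If $i$ is still busy at $u'$, its original schedule had no run in $[u,u']$. Then $w\ge U_{u'}$, and $j$'s value exceeds $w$. The plan is therefore deterrent, so $P\le U_u\le w$, a contradiction.

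(B) Suppose the best value $w$ is below $U_t$. Nobody trains at $t$, so the developer in question is asked. It can start an optimal plan from $t$, which is feasible by Lemma EC.1(b). By (A) at $t$, it is never overtaken. It earns at least $U_t-w>0$, a contradiction.

(C) Let $q$ be the size that $j$ trains. If there is no later run, the claim holds. If the next run is also by $j$, apply (C) at that date. Otherwise, the next run is by some $i\ne j$ at a date $u>t$. By (C) at $u$, developer $j$ earns nothing from $u$ onward.

If $u<t+\ell$, the payoff of $j$ from date $t$ is at most $(1-e^{-rL})(v(q)-w_0)-K(q,t)$. This is nonpositive by Assumption 3, a contradiction.

If $u\ge t+\ell$, then $j$ is free at all dates from $u$ onward. By (B), the plan of $i$ is deterrent. Its payoff is positive, so $U_u>v(q)$. But $j$ is asked first at $u$. By (A) at $u$, it could earn a positive payoff by starting an optimal plan itself, again a contradiction. $\square$

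*Proof of Theorem 1.* Consider an equilibrium play of the discrete game. By (C), one developer makes all runs, so they are at least one cycle apart. Because $n\ge2$, some other developer is always free and earns zero. By (B),
$$
\text{the best value is at least }U_u\text{ at every date }u\text{ without a run.}\tag{EC.1}
$$
The runs from $t_j$ onward therefore form a deterrent plan. Let $P_j\le U_{t_j}$ be its worth.

We have $P_1>w_0$, because the first run gives a positive payoff. By (EC.1), $t_1$ is thus the first date with $U_t>w_0$. By (A), the developer could carry out an optimal plan from $t_1$, so $P_1=U_{t_1}$. Also $t_1\ge1$, because $U_0\le\pi^*(0)+\kappa<w_0$.

For $j\ge2$, we claim $P_j\ge w_{j-1}$. The leader could wait until the first date $s\ge t_j$ with $U_s>w_{j-1}$ and then follow an optimal plan, or never train if there is no such date. By (A), it would keep its existing margin and add a nonnegative amount. Its equilibrium addition, $P_j-w_{j-1}$, cannot be smaller.

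Date $t_j-1$ has no run, so (EC.1) and Lemma EC.1(c) give $U_{t_j}\le w_{j-1}+\kappa$. Together with (EC.1), this yields
$$
U_u\le w_{j-1}+\kappa\qquad\text{for all }u\le t_j,\ j\le J+1,\tag{EC.2}
$$
where $t_{J+1}$ is the last date. Lemma EC.1(b) gives
$$
\pi(q_j,t_j)\ge P_j-\kappa\ge w_{j-1}-\kappa.
$$
By (EC.1), every grid size $q\ge q_j$ satisfies the hypothesis of Lemma EC.1(a) at $t_j$. Hence $\pi(q,t_j)\le w_{j-1}+\kappa$ for these sizes. Letting $\ell\to\infty$ proves properties 1–3.

For property 4, let $q$ be secure at a time $t\le t_j$ of the limit outcome. If $q\le q_0$, then $\pi(q,t)\le w_0\le w_{j-1}$. Otherwise, choose decision dates $u$ that converge to $t$ and are no later than the discrete $t_j$.

If $q<k$, fix $q'\in(q,k)$, so that $v(q')>\pi^*(t+L)$. Each threshold exceeds $\pi^*$ at its date by at most $\kappa$, and $\pi^*$ is continuous and nondecreasing. For large $\ell$, grid sizes converging to $q'$ therefore satisfy the hypothesis of Lemma EC.1(a) at $u$. By (EC.2), $\pi(q',t)\le w_{j-1}$ in the limit. Now let $q'\downarrow q$. If $q=k$, the hypothesis of Lemma EC.1(a) always holds, and the same conclusion follows.

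Finally, property 2 and Assumption 2 give $t_1>0$. Thus $(J-1)L<T$, so $J\le\lceil T/L\rceil$. A maximizer of $\pi(\cdot,T)$ is secure at $T$, so property 4 with $j=J+1$ gives $w_J\ge\pi^*(T)$. $\square$

## EC.2 Proofs of the Remaining Results

"Property" always refers to Theorem 1.

**Lemma EC.3.**

*(a) Every run has $q_j\le\hat q$.*

*(b) If $\Pi^*(y)>0$, every static best response to $y$ is at least $\min\{y,\hat q\}$.*

*(c) In a fossil-free outcome, $q_j=\min\{y(t_j),\hat q\}$, and $q_j$ is a static best response at $t_j$.*

*(d) If the law is coupled and $\Pi^*(y)\ge w_0$, the only static best response to $y$ is $\min\{y,\hat q\}$.*

*Proof.* (a) The size $\hat q$ is always secure, because $v(\hat q)>S(\hat q)\ge\pi^*$. If $q_j>\hat q$, then $\pi(\hat q,t_j)>\pi(q_j,t_j)=w_{j-1}$, contradicting property 4.

(b) A smaller size $q$ earns $S(q)$. If this is positive, then $\min\{y,\hat q\}$ earns more by Assumption 1.

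(c) Let $z=\min\{y(t_j),\hat q\}$. We have $q_j\le z$ and $S(q_j)=w_{j-1}>0$. If $q_j<z$, then $\pi(z,t_j)=S(z)>w_{j-1}$, contradicting property 3. So $q_j=z$. It is a static best response by (b) and property 3.

(d) A best response $a$ has $v(a)>\Pi^*(y)\ge w_0$, so $a>q_0$. If $a>y$, then $\max\{y,q_0\}$ earns more, because the law is coupled. Hence $a\le y$, and $a$ maximizes $S$ on $[0,y]$. Assumption 1 gives the claim. $\square$

*Proof of Theorem 2.* (1) Let $a$ be a static best response at $t_j$. Since $\pi^*(t_j)\ge w_{j-1}>0$, Lemma EC.3(b) applies. If $y(t_j)\ge\hat q$, then $a\ge\hat q$, so $a$ is secure. Otherwise, $a\ge y(t_j)$. The function $\Pi^*$ is $\Delta$-Lipschitz and $G^*-1=c_r/\Delta$, so
$$
\pi^*(t_j+L)\le\pi^*(t_j)+c_r\,y(t_j)\le\pi^*(t_j)+K(a,t_j)=v(a).
$$
Again $a$ is secure. Properties 4 and 2 give $\pi^*(t_j)\le w_{j-1}=\pi(q_j,t_j)$, so $q_j$ is a static best response. Under a coupled law, it uses no fossil energy by Lemma EC.3(d).

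(2) Choose $z>y(t)$ with $y(t+L)>G^*z$. Then choose $p\in(c_r,c_f)$ so close to $c_f$ that $pz<(p-c_r)\,y(t+L)$. Let $v(q)=pq^\rho$, and define $q_0$ by $v(q_0)=S(z)$. For $\rho=1$, and by continuity for all $\rho$ near 1 on either side,
$$
S(z)>0,\qquad c_r<v'<c_f\ \text{ on }[q_0,k],\qquad v(z)<S(y(t+L)).
$$
The law is coupled and satisfies Assumption 1 with $\hat q=k$. Assumption 3 follows from $v(q)-w_0\le c_fq$ and the condition on $r$. If Assumption 2 failed, Lemma EC.3(d) would give $S(y_0)\ge S(z)$, which is impossible because $y_0<z$.

Suppose some outcome is fossil-free. We have $w_J\ge\pi^*(T)\ge S(y(t+L))>v(z)>w_0$, so $J\ge1$. By property 2 and Lemma EC.3(c), $y(t_1)=q_1=z$. Hence $t_1>t$ and $J\ge2$. In the same way, $S(y(t_2))=v(z)<S(y(t+L))$. Thus $t_2<t+L<t_1+L$, contradicting property 1. $\square$

*Proof of Proposition 1.* We first check that the ladder is well defined. Suppose $0<\pi^*(t)<\pi^*(T)$. Then $y(t)<\hat q$, and a static best response $a$ at $t$ satisfies $a\ge y(t)$. Let $t<t'\le T$. If $a>y(t)$, then $a$ earns strictly more at $t'$. If $a=y(t)$, then $\min\{y(t'),\hat q\}$ earns strictly more at $t'$. So $\pi^*(t')>\pi^*(t)$, and each $\tau_j$ is unique and lies in $(0,T)$. The ladder is finite because $v(a_j)-v(a_{j-1})=K(a_j,\tau_j)\ge c_rq_0$.

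(1) Suppose the first $j-1$ runs are the first $j-1$ rungs, with $j\le N$. By property 2, a $j$th run cannot precede $\tau_j$. Suppose $t_j>\tau_j$, which includes the case $J=j-1$. As $t\downarrow\tau_j$, static best responses at $t$ converge to $a_j$, by uniqueness. Since $v(a_j)>\pi^*(\tau_j+L)$, they are secure for $t$ slightly above $\tau_j$. They earn $\pi^*(t)>w_{j-1}$, contradicting property 4. So $t_j=\tau_j$, and property 2 gives $q_j=a_j$. A run after the $N$th requires $v(a_N)\le\pi^*(T)$, and hence equality.

(2) In a fossil-free outcome, Lemma EC.3(c) shows that each run is a static best response with $\pi^*(t_j)=w_{j-1}$. Also $w_J\ge\pi^*(T)$. By induction, $J\ge N$ and the first $N$ runs are the rungs. In particular, $a_j\le y(\tau_j)$. If $\pi^*(\tau_j+L)>v(a_j)$, then rung $j+1$ exists and $\tau_{j+1}<\tau_j+L$, contradicting property 1. $\square$

*Proof of Theorem 3.* (1) By Assumption 1, $H$ is nondecreasing. So is $w-H(w)=\min\{w,c_rv^{-1}(w)\}$. Hence $H$ and its iterates are nondecreasing and 1-Lipschitz, and $H(w)\le w$.

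By Lemma EC.3(a) and equation (1), $H(w_j)=w_{j-1}+\Delta F_j$. Therefore
$$
H^{j-1}(w_{j-1})\le H^j(w_j)\le H^{j-1}(w_{j-1})+\Delta F_j .
$$
Summing over $j$ gives
$$
w_0\le H^J(w_J)\le w_0+\Delta F.\tag{EC.3}
$$
The left inequality and $J\le\lceil T/L\rceil$ give $J\le m(q_J)$. The right inequality then gives $F\ge F^*(q_J)$. It also gives (2), because $w_J\ge\Pi^*(y(T))$. If $J=0$, then $\Pi^*(y(T))\le w_0$, and (2) is immediate.

(2) Write $m=m(q)$. For $1\le j\le m$, define $z_j$ by $v(z_j)=H^{m-j}(v(q))$. Then
$$
z_m=q,\qquad S(z_{j+1})=v(z_j)\ \ (j<m),\qquad S(z_1)=H^m(v(q))\ge w_0 .
$$
Thus $q_0<z_1<\dots<z_m$, and $y_0<z_1$ by Assumption 2. Choose $z_{m+1}\in(q,\hat q]$ with $S(z_{m+1})<v(q)$.

Since $(m-1)L<T$, we can choose $\varepsilon\in(0,L]$ with $m\varepsilon+(m-1)L\le T$. Put $s_j=j\varepsilon+(j-1)L$. For $j=1,\dots,m$, let capacity rise linearly to $z_{j+1}$ during $[s_j-\varepsilon,s_j]$. Let it be constant at all other times.

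For $t\le s_j$, we have $y(t+L)\le z_{j+1}$. By Lemma EC.3(d), $\Pi^*(z_{j+1})=S(z_{j+1})\le v(z_j)$. Hence every size at least $z_j$ is secure at every date $t\le s_j$.

We prove by induction that $q_j=z_j$ for $j\le m$. Suppose this holds for the earlier runs, so that $w_{j-1}\le S(z_j)$. Let $s=\min\{t_j,s_j\}$. If $y(s)>z_j$, the size $y(s)$ is secure at $s$ and earns $S(y(s))>w_{j-1}$, contradicting property 4. So $y(s)\le z_j<y(s_j)$. It follows that $t_j<s_j$, that run $j$ exists, and that $y(t_j)\le z_j$.

Properties 4 and 2 now give $\pi(z_j,t_j)\le\pi(q_j,t_j)$. Because the law is coupled, $\pi(\cdot,t_j)$ is strictly decreasing on $[z_j,k]$. Hence $q_j\le z_j$.

For the reverse inequality, first let $j=1$. We have $s_1=\varepsilon\le t_2$, and $z_2$ is secure at $s_1$. Property 4 gives $w_1\ge\pi(z_2,s_1)=S(z_2)=v(z_1)$, so $q_1=z_1$. For $j\ge2$, equation (1) gives $S(q_j)\ge w_{j-1}=S(z_j)$. Hence $q_j=z_j$ and $F_j=0$.

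After run $m$, we have $w_m=v(q)>S(z_{m+1})=\pi^*(T)$, so there is no further run. Thus $\Delta F=S(z_1)-w_0=\Delta F^*(q)$. $\square$

*Proof of Corollary 1.* (1) If $\hat q$ is trained, it is the last model, by Lemma EC.3(a). With $F=0$, (EC.3) would give $H^J(v(\hat q))=w_0$.

(2) The hypotheses give $m(\hat q)\ge2$ and $F^*(\hat q)>0$. They also give $m(q)=m(\hat q)$ for $q$ near $\hat q$, so $F^*$ is continuous at $\hat q$.

Fix such a $q<\hat q$, and compare the chosen build-out with the one in Theorem 3(2). Since $B$ is bounded above, $\xi b\,d_0\,[x(q)-x(q_J)]$ is bounded above as $d_0\to\infty$. Hence $\liminf q_J\ge q$. Letting $q\uparrow\hat q$ gives $q_J\to\hat q$. Theorem 3(1) completes the proof. $\square$

*Proof of Proposition 2.* The effective cost is
$$
K(q,t)=\min\{C(q,y_0),\ C(q,y(t))+\phi(t)\}.
$$
It equals $C(q,y_0)$ for $t\le T'$. It is continuous, nonincreasing in $t$, and at least the cost without the charge. Assumptions 2 and 3 therefore still hold, and Theorem 1 applies.

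Since $w_J\ge\pi^*(T)=\Pi^*(\bar y)>w_0$, there is a first run. It satisfies $\pi(q_1,t_1)=w_0>\Pi^*(y_0)$. So it occurs after $T'$, pays the charge, and has $\Pi(q_1,\bar y)-\phi(t_1)=w_0$.

A static best response to $\bar y$ is secure at every date. Property 4 thus gives $\Pi^*(\bar y)-\phi(t_1)\le w_0$. Hence $q_1$ is a static best response to $\bar y$, and $\phi(t_1)=\Pi^*(\bar y)-w_0$. Since $w_1>\Pi^*(\bar y)$, there is no second run. If $\bar y\ge\hat q$, the only static best response is $\hat q$. $\square$

*Proof of Proposition 3.* A model that uses energy $u\,y(t)$ at date $t$ has value $(p/\rho)u^\rho y(t)$ and earns
$$
y(t)\,\big[(p/\rho)u^\rho-c_ru-\Delta(u-1)^+\big].\tag{EC.4}
$$
Since $c_r<p<c_f$ and $\rho\le1$, the unique maximizer is $u=1$. Thus $\pi^*(t)=(p/\rho-c_r)y(t)$, and the static best response has value $\bar G\pi^*(t)$.

(1) If $G\le\bar G$, the static best response is secure at every date. By properties 2 and 4, every run is a static best response and so uses no fossil energy.

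(2) Let run $j$ use energy $u_jy(t_j)$. Its clean energy is $y(t_j)\min\{u_j,1\}\le y(t_j)u_j^\rho=\rho w_j/p$. Property 2 gives
$$
w_{j-1}\ge w_j-c_r\rho w_j/p-c_fF_j=w_j/\bar G-c_fF_j .
$$
Fix an integer $m\ge1$. Let $w'$ be the best value once all runs dated at most $T-mL$ have occurred. At most $m$ runs follow, so iterating gives
$$
c_fF\ge\bar G^{-m}w_J-w'.
$$
At every run, (EC.4) is positive. This bounds $u_j$ by a constant that depends only on $p,\rho,c_r$ and $c_f$. Hence $w_j\le M\,y(t_j)$ for such a constant $M$, and $w'\le w_0+MG^{-m}y(T)$. Using $w_J\ge\pi^*(T)$, we obtain
$$
c_fF\ge\big[(p/\rho-c_r)\,\bar G^{-m}-MG^{-m}\big]\,y(T)-w_0 .
$$
Since $G>\bar G$, the bracket is positive for large $m$. $\square$
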